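# Sharp Stability Bounds and Optimal Gap Minimization for Instance Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting source and target examples is a basic way to transfer knowledge between tasks. Wang et al. (2023) bounded the target risk of this method through algorithmic stability, and proposed the *performance gap* as a guide for choosing weights. We strengthen their main theorem in two directions. First, we remove its factors $\sqrt N$ and determine the worst-case stability error, up to a universal constant, for every sensitivity matrix and every moment $p\ge2$: it is that of a Rademacher quadratic form. This also improves the real-valued case of the best known general bound, due to Nguyen-Cung and Nguyen (2026b). Second, we replace the discrepancy term by the performance gap, find the minimax rate of transfer in terms of this gap, and show that a gap minimization rule attains it without knowing the gap.

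## 1. Introduction

When labeled target data are scarce, it is natural to train on a weighted mixture of target and source examples. The weights trade the extra information in the source against its bias, so a guarantee can guide their choice only if it depends on them correctly.

Wang et al. (2023) study regularized risk minimization on $N$ examples with weights $\Gamma=(\gamma_i)$, stability coefficients $\beta=(\beta_i)$ and loss bound $B$. Put $\Delta=\sum_i\gamma_i\beta_i$. Their main theorem states that, with probability at least $1-e^{-\tau}$,

$$
\mathcal L_{\mathcal D_{\mathcal T}}(h^*)\le \mathcal L^\Gamma_S(h^*)+\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}+\|\beta\|_\infty+\big(\Delta+\|\beta\|_\infty+B\|\Gamma\|_\infty\big)\sqrt{N\tau/2}. \tag{1}
$$

This bound has three limitations. If the target keeps a fixed share of the weight, it diverges as source data are added. It measures the shift by a discrepancy, which can be large even when both tasks have the same optimal model. Finally, it requires weights fixed in advance.

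We therefore ask: *what is the exact statistical price of weighting, and does minimizing a performance gap lead to optimal weights?* We give three answers.

1. For every stable algorithm, the terms after the discrepancy in (1) can be replaced by $B\|\Gamma\|_2\sqrt{\tau/2}+2\Delta(1+\sqrt\tau)^2$ (Theorem 1).
2. For any matrix $\Omega$ of sensitivities, the stability error satisfies a Hanson–Wright inequality. Its worst-case $L_p$ norm has the order of $\|\sigma^\top\Omega\sigma\|_p$, where $\sigma$ is a vector of random signs (Theorem 4).
3. The two halves of the performance gap determine the minimax rate of transfer, and data-driven weights attain it (Theorems 6, 7 and 9).

The upper bounds all rest on one determinant inequality (Lemma 2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the main results, Section 5 gives the weighting rule, and Section 6 concludes. The proofs are in Appendix A.

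## 2. Related Work

### 2.1 Transfer learning

Ben-David et al. (2010) analyze convex combinations of source and target risks. Awasthi et al. (2024) treat general weights using weighted Rademacher complexity and discrepancy.

Hanneke and Kpotufe (2019) and Deng and Kpotufe (2025) measure the shift through excess risks, and adaptively attain the better of the source-only and target-only rates. Our rate can be polynomially smaller than both. Zhou and Yang (2025) study such a synergy in nonparametric regression. Minimax adaptation is also studied by Chen and Feng (2026) for classification and by Chakraborty and Maity (2026) for multiple sources.

Our rule selects a scale on half of the data and refits on the other half. Lawrence et al. (2025) use this design to adapt to an unknown distance to the optimum in single-task convex optimization.

### 2.2 Algorithmic stability

Bound (1) follows the method of Bousquet and Elisseeff (2002). For uniform weights, Feldman and Vondrák (2019) and Bousquet et al. (2020) reduced the factor $\sqrt N$ in the stability term to logarithms. Fan and Lei (2024) allowed unequal coefficients. Nguyen-Cung and Nguyen (2026a) removed the last logarithm; see also Dewasurendra (2026).

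The closest result is Theorem 1 of Nguyen-Cung and Nguyen (2026b). It bounds the $L_p$ norm of a doubly centered, Hilbert-valued sum with zero-diagonal sensitivity matrix $\Omega$ by $15p\|\Omega\|_F$. They prove optimality at $p=2$ and for uniform sensitivities, and note that the dependence on $p$ need not be sharp for sparse matrices. Theorem 4 settles the real-valued problem for all $\Omega$ and $p\ge2$.

They also remove the logarithm from the strongly convex excess-risk bound of Klochkov and Zhivotovskiy (2021). For linear predictors, see Sridharan et al. (2008). Our auxiliary Lemma 10 is a weighted form of that result, with a short proof and explicit constants.

The idea of counting fixed points of a random map appears in Nguyen-Cung and Nguyen (2026a), for the Boolean cube with uniform sensitivities. We carry it out on arbitrary product spaces, and use a uniqueness argument in place of their second-moment estimate. That argument combines the Gumbel-max coupling, a peeling procedure like that of Dhar (1990), and the threshold/live-edge equivalence of Kempe et al. (2003). The variational problem in the proof of Theorem 4(ii) comes from the chaos estimates of Latała (1999).

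## 3. Preliminaries

### 3.1 Problem Settings

The sample $S=(Z_1,\dots,Z_N)$ has independent coordinates $Z_i\sim\mathcal D_i$ in a space $\mathcal Z$. In transfer learning, $N_{\mathcal T}\ge1$ of the laws equal $\mathcal D_{\mathcal T}$, and the other $N_{\mathcal S}\ge1$ equal $\mathcal D_{\mathcal S}$. The weights $\Gamma=[\Gamma^{\mathcal T};\Gamma^{\mathcal S}]$ are nonnegative, sum to one, and are fixed except in Section 5. For a loss $\ell\ge0$, put

$$
\mathcal L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z),\qquad \mathcal L_S^\Gamma(h)=\sum_i\gamma_i\ell(h,Z_i).
$$

Functions are measurable and risks are finite. The symbols $\lesssim$ and $\asymp$ hide universal constants. Throughout, $\tau>0$, and $\sigma$ is uniform on $\{-1,1\}^N$.

In the *convex setting*, $\mathcal H$ is a closed convex subset of a separable Hilbert space, each $\ell(\cdot,z)$ is convex and $G$-Lipschitz, and

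$$
h^*=\arg\min_{h\in\mathcal H}\ \mathcal L_S^\Gamma(h)+\lambda\|h\|^2. \tag{2}
$$

This includes the linear predictors of Wang et al., with $G=\rho R$ for a $\rho$-Lipschitz loss and inputs of norm at most $R$.

### 3.2 Definitions

**Definition (Stability).** A deterministic algorithm $\mathcal A$ has stability coefficients $\beta$ if $|\ell(\mathcal A(s),z)-\ell(\mathcal A(s'),z)|\le\beta_j$ for all $z$ and all samples $s,s'$ that differ only in coordinate $j$.

Algorithm (2) has coefficients $\beta_j=G^2\gamma_j/\lambda$ (see (5) below). For it we take $\Delta=G^2\|\Gamma\|_2^2/\lambda$.

**Definition (Sensitivity and stability error).** A family $f=(f_i)_{i\le N}$ of functions $f_i:\mathcal Z^N\times\mathcal Z\to\mathbb R$ has sensitivity $\Omega\in\mathbb R_+^{N\times N}$ if $|f_i(s,z)-f_i(s',z)|\le\Omega_{ij}$ for all such $z,s,s'$. With $\bar f_i(z)=\mathbb E f_i(S,z)$, set

$$
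\operatorname{gen}(f)=\sum_i\big[\mathbb E_{z\sim\mathcal D_i}f_i(S,z)-f_i(S,Z_i)\big],\qquad \operatorname{stab}(f)=\operatorname{gen}(f-\bar f).
$$

Thus $\operatorname{gen}(f)=\operatorname{gen}(\bar f)+\operatorname{stab}(f)$, and $\operatorname{gen}(\bar f)$ is a sum of independent variables. This is the decomposition used by Nguyen-Cung and Nguyen (2026b). A weighted algorithm corresponds to $f_i(s,z)=\gamma_i\ell(\mathcal A(s),z)$ and $\Omega=\Gamma\beta^\top$.

**Definition ($\mathcal Y$-discrepancy; Mohri and Muñoz Medina, 2012).** We write $\operatorname{dist}_{\mathcal Y}=\sup_{h\in\mathcal H}|\mathcal L_{\mathcal D_{\mathcal T}}(h)-\mathcal L_{\mathcal D_{\mathcal S}}(h)|$.

## 4. Main Results

### 4.1 Transfer Learning

#### 4.1.1 Instance Weighting

**Theorem 1.** *Let $\mathcal A$ have stability coefficients $\beta$, let its outputs have losses in $[0,B]$, and let $\Delta=\sum_i\gamma_i\beta_i$. With probability at least $1-e^{-\tau}$, the hypothesis $h=\mathcal A(S)$ satisfies*

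$$
\mathcal L_{\mathcal D_{\mathcal T}}(h)\le\mathcal L_S^\Gamma(h)+\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}+B\|\Gamma\|_2\sqrt{\tau/2}+2\Delta(1+\sqrt\tau)^2 .
$$

**Remark.** The term in $B$ is exactly Hoeffding's bound for a fixed hypothesis. Suppose (2) gives each domain half of the weight, spread evenly, and $N_{\mathcal S}\to\infty$. The remainder in (1) then grows like $\sqrt N/N_{\mathcal T}$, while ours stays of order $N_{\mathcal T}^{-1/2}$.

For $\tau\ge1$, the theorem of Nguyen-Cung and Nguyen (2026b) yields a stability term of order $\|\Gamma\|_2\|\beta\|_2\,\tau$. The inner product $\Delta$ is never larger than $\|\Gamma\|_2\|\beta\|_2$ and can be smaller by a factor $\sqrt N$. The two agree when $\beta$ is proportional to $\Gamma$, as for (2). Corollary 5 gives the exact order in that case.

Theorem 1 follows from a change of measure that is allowed to depend on the sample. Let

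$$
\Lambda_s(t)=\sum_i\log\mathbb E_{z\sim\mathcal D_i}\exp\Big(t\big[\mathbb E_{z'\sim\mathcal D_i}f_i(s,z')-f_i(s,z)\big]\Big).
$$

This is the cumulant generating function that $\operatorname{gen}(f)$ would have if the training sample were frozen at $s$.

**Lemma 2 (Determinant inequality).** *Let $f$ be bounded with sensitivity $\Omega$. If $t\ge0$ and $2t\Omega$ has spectral radius less than one, then*

$$
\mathbb E\exp\big(t\operatorname{gen}(f)-\Lambda_S(t)\big)\le\frac1{\det(I-2t\Omega)}.
$$

Since $\Lambda_S$ is evaluated at the observed sample, the loss bound may also depend on the data.

**Corollary 3.** *In the convex setting, let $B(h)=\sup_z\ell(h,z)$. With probability at least $1-3e^{-\tau}$,*

$$
\mathcal L_{\mathcal D_{\mathcal T}}(h^*)\le\mathcal L_S^\Gamma(h^*)+\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}+B(h^*)\|\Gamma\|_2\sqrt{\tau/2}+\frac{7G^2\|\Gamma\|_2^2\,\tau}{\lambda}.
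$$

**Remark.** Wang et al. bound $B(h^*)$ through the empirical performance gap, which is random. Corollary 3 permits this substitution, whereas McDiarmid's inequality needs a deterministic $B$.

#### 4.1.2 The Exact Stability Error

**Theorem 4.** *Let $f$ have sensitivity $\Omega$.*

*(i) With probability at least $1-e^{-\tau}$,*

$$
\operatorname{stab}(f)\le2\operatorname{tr}\Omega+5\|\Omega\|_F\sqrt\tau+4\|\Omega\|_{\rm op}\,\tau .
$$

*(ii) For every $p\ge2$,*

$$
\|\operatorname{stab}(f)\|_p\lesssim\|\sigma^\top\Omega\sigma\|_p .
$$

*(iii) For every $\Omega$, there are laws $\mathcal D_i$ and a family with sensitivity $\Omega$ whose stability error is distributed as $\frac12\sigma^\top\Omega\sigma$.*

**Remark.** A real-valued sum $\sum_i g_i(S)$ with $\mathbb E[g_i\mid Z_i]=\mathbb E[g_i\mid S_{-i}]=0$ is the stability error of $f_i(s,z)=-g_i(s_{-i},z)$, for which $\Omega_{ii}=0$. Part (i) therefore improves $p\|\Omega\|_F$ to $\sqrt p\|\Omega\|_F+p\|\Omega\|_{\rm op}$. For the adjacency matrix of a $d$-regular graph, this is $\sqrt{pNd}+pd$ in place of $p\sqrt{Nd}$. By (iii), no bound in terms of $\Omega$ and $p$ can improve on (ii) by more than a constant.

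**Corollary 5.** *For all $\Gamma,G,\lambda$ and $p\ge2$, the largest $L_p$ norm of the stability error of (2), over all problems in the convex setting, is*

$$
\asymp\ \frac{G^2}{\lambda}\Big\|\sum_i\gamma_i\sigma_i\Big\|_{2p}^2 .
$$

*One-dimensional regression with the absolute loss attains this order.*

#### 4.1.3 The Performance Gap in Place of the Discrepancy

We now work in the convex setting, with a population version of the gap of Wang et al.

**Definition (Population performance gap).** For $k\in\{\mathcal T,\mathcal S\}$, let $\mathcal V_k(h)=\mathcal L_{\mathcal D_k}(h)+\lambda\|h\|^2$ have minimizer $h_k$, and let $\mathcal E_k(h)=\mathcal V_k(h)-\mathcal V_k(h_k)$. The two halves of the gap are

$$
\nabla_{\mathcal T}=\mathcal E_{\mathcal T}(h_{\mathcal S}),\qquad \nabla_{\mathcal S}=\mathcal E_{\mathcal S}(h_{\mathcal T}).
$$

For $\alpha\in(0,1]$, put $w_\alpha=(1-\alpha)/\alpha$. The *weighted gap* is

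$$
\psi(\alpha)=\min_{h\in\mathcal H}\{\mathcal E_{\mathcal T}(h)+w_\alpha\mathcal E_{\mathcal S}(h)\}\ \le\ \min\{\nabla_{\mathcal T},\,w_\alpha\nabla_{\mathcal S}\}. \tag{3}
$$

The regularizers cancel in $\nabla_{\mathcal T}+\nabla_{\mathcal S}$, so this sum is at most $2\operatorname{dist}_{\mathcal Y}$. It vanishes whenever $h_{\mathcal T}=h_{\mathcal S}$.

**Theorem 6.** *Let $\alpha=\|\Gamma^{\mathcal T}\|_1>0$. With probability at least $1-2e^{-\tau}$,*

$$
\mathcal E_{\mathcal T}(h^*)\le\psi(\alpha)+\frac{5G^2\|\Gamma\|_2^2\,\tau}{\lambda\alpha}.
$$

The next theorem limits what any method can achieve. Put $\kappa=G^2\tau/\lambda$ and

$$
\mathfrak r(g_{\mathcal T},g_{\mathcal S})=\frac{\kappa}{\sqrt{N_{\mathcal T}N}}+\min\Big\{g_{\mathcal T},\ \sqrt{\frac{\kappa\, g_{\mathcal S}}{N_{\mathcal T}}},\ \frac{\kappa}{N_{\mathcal T}}\Big\}. \tag{4}
$$

**Theorem 7.** *Let $\tau\le N_{\mathcal T}$ and $g_{\mathcal T},g_{\mathcal S}\ge0$. Take $\mathcal H=\mathbb R$ and $\ell(h,y)=G|h-y|$. For every estimator $\hat h$, there are distributions with $\nabla_{\mathcal T}\le g_{\mathcal T}$ and $\nabla_{\mathcal S}\le g_{\mathcal S}$ such that*

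$$
\Pr\big[\mathcal E_{\mathcal T}(\hat h)\ge\mathfrak r(g_{\mathcal T},g_{\mathcal S})/32\big]\ge e^{-\tau}/4 .
$$

**Remark.** The two halves of the gap play different roles in (4). Even when both vanish, the rate is $1/\sqrt{N_{\mathcal T}N}$ rather than $1/N$. In that case the bound of Theorem 6 is minimized at the target share $\alpha=\sqrt{N_{\mathcal T}/N}$, the square root of the share given by pooling.

### 4.2 Multitask Learning

Sensitivity matrices of higher rank arise when each task has its own hypothesis. Consider the parameter sharing method analyzed by Wang et al., with $K$ tasks of $n$ examples each, in the convex setting with $\mathcal H$ the whole space:

$$
\min_{h_0,h_1,\dots,h_K}\ \lambda_0\|h_0\|^2+\frac1K\sum_{k=1}^K\big[\mathcal L_{S_k}(h_k)+\lambda\|h_k-h_0\|^2\big].
$$

Here $\mathcal L_{S_k}$ is the average loss on the sample of task $k$, whose law we denote by $\mathcal D^k$.

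**Corollary 8.** *Suppose the losses of the outputs $h_k^*$ always lie in $[0,B]$. Put $a=G^2/(\lambda_0Kn)$ and $b=G^2/(\lambda n)$. With probability at least $1-2e^{-\tau}$,*

$$
\frac1K\sum_{k=1}^K\big[\mathcal L_{\mathcal D^k}(h_k^*)-\mathcal L_{S_k}(h_k^*)\big]\le B\sqrt{\frac{\tau}{2Kn}}+2(a+b)+5\Big(a+\frac b{\sqrt K}\Big)\sqrt\tau+4\Big(a+\frac bK\Big)\tau .
$$

**Remark.** The coefficient of $\tau$ decays as the inverse of the total sample size $Kn$. The Frobenius bound would give $a+b/\sqrt K$.

## 5. Algorithmic Instantiation

Theorem 6 suggests minimizing an estimate of $\psi$ plus a penalty on the target share. Suppose we have two independent samples, each with $N_{\mathcal T}$ target and $N_{\mathcal S}$ source examples. Splitting one sample in half provides these and changes (4) only by a constant.

**Algorithm 1 (Gap minimization over domain weights).** Put $\varepsilon=\kappa/N_{\mathcal T}$ and $\alpha_0=\min\{1,\sqrt{N_{\mathcal T}/N_{\mathcal S}}\}$.

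1. On the first sample, define $\hat{\mathcal V}_k$, $\hat{\mathcal E}_k$ and $\hat\psi$ as in Section 4.1.3, with the empirical distributions in place of $\mathcal D_{\mathcal T}$ and $\mathcal D_{\mathcal S}$.
2. Let $\hat\alpha$ be the smallest minimizer of $\hat\psi(\alpha)+32\alpha\varepsilon$ over $[\alpha_0,1]$.
3. On the second sample, solve (2) with target weights $\hat\alpha/N_{\mathcal T}$ and source weights $(1-\hat\alpha)/N_{\mathcal S}$. Return the solution $\hat h$.

**Theorem 9.** *With probability at least $1-11e^{-\tau}$, Algorithm 1 satisfies*

$$
\mathcal E_{\mathcal T}(\hat h)\le160\,\mathfrak r(\nabla_{\mathcal T},\nabla_{\mathcal S}).
$$

**Remark.** Together with Theorem 7, this shows that (4), with $\tau\asymp\log(1/\delta)$, is the minimax rate at every failure probability $\delta\in[e^{-N_{\mathcal T}}/4,\,1/8]$. Not knowing the gap costs only a constant. Since $\mathfrak r\le2\kappa/N_{\mathcal T}$, the guarantee is never worse in order than the target-only rate.

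## 6. Conclusion

We have determined the worst-case stability error for arbitrary sensitivities, and shown that the performance gap governs the minimax rate of transfer for the regularized target risk. Several questions remain. Theorem 4 covers only real-valued functions, and its optimality is in terms of $\Omega$ alone, without a prescribed loss bound. Theorem 9 selects one weight per domain, so it does not cover the per-example updates of the gapBoost algorithm of Wang et al.

## Appendix A. Proof of Theoretical Results

We use the inequalities of Hoeffding and Khintchine and the following facts. See Boucheron et al. (2013) for (F1)–(F4) and Tsybakov (2009) for (F5).

- **(F1)** If a function $Y$ of independent variables has bounded differences $c_j$, then $\operatorname{Var}Y\le\|c\|_2^2/4$ and $\|Y-\mathbb EY\|_p\lesssim\sqrt p\|c\|_2$.
- **(F2)** If $\log\mathbb Ee^{tY}\le \frac{vt^2}{2(1-ct)}$ for $0<t<1/c$, then $\Pr[Y>\sqrt{2v\tau}+c\tau]\le e^{-\tau}$.
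- **(F3)** (Maurer, 2006.) Let $Y\ge0$ be a bounded function of independent variables, and let $Y_j$ be its infimum over the $j$-th variable. If $\sum_j(Y-Y_j)^2\le cY$, then $\log\mathbb Ee^{\theta Y}\le\theta\,\mathbb EY/(1-c\theta/2)$ for $0\le\theta<2/c$.
- **(F4)** (Harris.) For decreasing events determined by independent Bernoulli variables, the probability of the intersection is at least the product of the probabilities.
- **(F5)** (Bretagnolle–Huber.) For every event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

### A.1 The Determinant Inequality

**Proof of Lemma 2.** Write $A=2t\Omega$ and $A_i(D)=\sum_{j\in D}A_{ij}$.

*Step 1: closed sets.* Let $V_1,\dots,V_N$ be independent, with $\Pr[V_i>v]\ge e^{-v}$ for $v\ge0$. Call $D\subseteq[N]$ *closed* if $V_i\le A_i(D)$ for all $i\in D$. We claim that

$$
\Pr[\text{no nonempty set is closed}]\ge\det(I-A).
$$

The event is increasing in each $V_i$, so we may take the $V_i$ to be standard exponentials. Say that $D$ *supports* $i$ if $V_i\le A_i(D)$. Put $D_0=[N]$, and let $D_{k+1}$ consist of the elements of $D_k$ that $D_k$ supports. By induction, every closed set lies in every $D_k$. It thus suffices to bound $\Pr[D_N=\emptyset]$ from below.

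Consider a second model: a random directed graph, with loops allowed, in which the arcs $i\to j$ are present independently with probabilities $1-e^{-A_{ij}}$. Here $D$ supports $i$ if some arc leads from $i$ into $D$. The two models share three properties:

- Support events for different $i$ are independent.
- Support is monotone in $D$.
- The set $D$ fails to support $i$ with probability $e^{-A_i(D)}$.

Along a fixed decreasing chain of sets, the support events of each $i$ are nested, so these properties determine their joint law. Hence $(D_0,\dots,D_N)$ equals a given chain with the same probability in both models.

If the graph has no directed cycle, every nonempty $D_k$ loses an element, so $D_N=\emptyset$. A simple directed cycle $\pi$ is present with probability at most $A_\pi=\prod_{(i,j)\in\pi}A_{ij}$. If $\pi$ has length $k$, traversing it $m$ times contributes $kA_\pi^m$ to $\operatorname{tr}A^{km}$, and different pairs $(\pi,m)$ give different closed walks. Therefore

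$$
\sum_\pi\sum_{m\ge1}\frac{A_\pi^m}{m}\le\sum_{n\ge1}\frac{\operatorname{tr}A^n}{n}=-\log\det(I-A)<\infty .
$$

In particular $A_\pi<1$. By (F4), the graph is acyclic with probability at least $\prod_\pi(1-A_\pi)\ge\det(I-A)$. This proves the claim.

*Step 2: finite supports.* Suppose each $\mathcal D_i$ has finite support. On that support, define probabilities $p_i(z\mid s)\propto\mathcal D_i(z)e^{-tf_i(s,z)}$. The expectation in the lemma equals $\sum_s\prod_ip_i(s_i\mid s)$.

Take independent standard exponentials $E_{i,z}$, and define a random map on the product of the supports by

$$
T(s)_i=\arg\min_z\ \frac{E_{i,z}}{p_i(z\mid s)}.
$$

Ties have probability zero. Fix $s$, write $q_i=p_i(s_i\mid s)$, and put

$$
V_i=\log\min_{z\ne s_i}\frac{E_{i,z}}{p_i(z\mid s)}-\log\frac{E_{i,s_i}}{q_i},
$$

where an empty minimum is $+\infty$. The two quantities being compared are independent exponentials with rates $1-q_i$ and $q_i$. Thus

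$$
\Pr[V_i>v]=\frac{q_i}{q_i+(1-q_i)e^v}.
$$

We have $T(s)=s$ exactly when all $V_i>0$, which has probability $\prod_iq_i$. Conditionally on this event, the $V_i$ are independent and $\Pr[V_i>v]\ge e^{-v}$ for $v\ge0$.

Suppose $s'\ne s$ is another fixed point, and let $D=\{i:s_i'\ne s_i\}$. For $i\in D$, the identity $T(s')_i=s_i'$ gives $E_{i,s_i'}/E_{i,s_i}\le p_i(s_i'\mid s')/p_i(s_i\mid s')$. Hence

$$
\begin{aligned}
V_i&\le\log\frac{p_i(s_i'\mid s')\,p_i(s_i\mid s)}{p_i(s_i\mid s')\,p_i(s_i'\mid s)}\\
&=t\big[f_i(s,s_i')-f_i(s',s_i')\big]+t\big[f_i(s',s_i)-f_i(s,s_i)\big]\le A_i(D).
\end{aligned}
$$

So $D$ is nonempty and closed. By Step 1, $s$ is the *unique* fixed point of $T$ with probability at least $\det(I-A)\prod_ip_i(s_i\mid s)$. These events are disjoint for different $s$. Summing over $s$ proves the lemma for finite supports.

*Step 3: general laws.* Draw independent $Z_{i,k}\sim\mathcal D_i$ for $k\ge1$. Apply Step 2 to the empirical measures of $(Z_{i,k})_{k\le m}$ and take expectations. By exchangeability, all $m^N$ choices of indices contribute equally. With $S=(Z_{i,1})_i$, this gives

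$$
\mathbb E\prod_i\frac{e^{-tf_i(S,Z_{i,1})}}{\frac1m\sum_{k\le m}e^{-tf_i(S,Z_{i,k})}}\le\frac1{\det(I-A)}.
$$

Given $S$, the $i$-th denominator converges almost surely to $\mathbb E_{z\sim\mathcal D_i}e^{-tf_i(S,z)}$. Fatou's lemma completes the proof. ∎

### A.2 Instance Weighting

**Proof of Theorem 1.** Take $f_i(s,z)=\gamma_i\ell(\mathcal A(s),z)$. The matrix $\Omega=\Gamma\beta^\top$ has spectral radius $\Delta$, and $\det(I-2t\Omega)=1-2t\Delta$. Hoeffding's lemma gives $\Lambda_s(t)\le t^2B^2\|\Gamma\|_2^2/8$. Since $-\log(1-y)\le y+\frac{y^2}{2(1-y)}$ on $[0,1)$, Lemma 2 yields, for $2t\Delta<1$,

$$
\log\mathbb Ee^{t(\operatorname{gen}(f)-2\Delta)}\le\frac{t^2\,(B^2\|\Gamma\|_2^2/4+4\Delta^2)}{2(1-2t\Delta)} .
$$

By (F2), with probability at least $1-e^{-\tau}$,

$$
\operatorname{gen}(f)\le B\|\Gamma\|_2\sqrt{\tau/2}+2\Delta(1+\sqrt{2\tau}+\tau).
$$

Finally, $\mathcal L_{\mathcal D_{\mathcal T}}(h)-\sum_i\gamma_i\mathcal L_{\mathcal D_i}(h)\le\|\Gamma^{\mathcal S}\|_1\operatorname{dist}_{\mathcal Y}$ for every $h$. ∎

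The convex setting needs one auxiliary result.

**Lemma 10.** *In the convex setting, let $\gamma\in\mathbb R_+^N$ be nonzero, let $\mu>0$, and let $r(h)$ be $\mu\|h\|^2$ plus a fixed continuous affine function. Let $\hat F=\sum_i\gamma_i\ell(\cdot,Z_i)+r$ and $F=\mathbb E\hat F$ have minimizers $\hat h$ and $h^\circ$. Put $\Delta_F=G^2\|\gamma\|_2^2/\mu$ and*

$$
X=\big[F(\hat h)-F(h^\circ)\big]+\big[\hat F(h^\circ)-\hat F(\hat h)\big].
$$

*(a) With probability at least $1-2e^{-\tau}$, $X\le5\Delta_F\tau$.*

*(b) For fixed $u\in\mathcal H$, with probability at least $1-3e^{-\tau}$,*

$$
\hat F(u)-\min\hat F\le2\,(F(u)-\min F)+6\Delta_F\tau .
$$

**Proof.** By strong convexity, each objective exceeds its minimum by at least $\mu$ times the squared distance to its minimizer. In particular, $X\ge2\mu\|\hat h-h^\circ\|^2$.

For samples $s,s'$ differing only in coordinate $j$, adding the two growth inequalities gives $2\mu\|\hat h(s)-\hat h(s')\|^2\le2G\gamma_j\|\hat h(s)-\hat h(s')\|$. This is the usual stability estimate

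$$
\|\hat h(s)-\hat h(s')\|\le G\gamma_j/\mu. \tag{5}
$$

So the family $f_i(s,z)=\gamma_i[\ell(\hat h(s),z)-\ell(h^\circ,z)]$ is bounded and has sensitivity $G^2\gamma\gamma^\top/\mu$. Moreover $\operatorname{gen}(f)=X$. By Hoeffding's lemma,

$$
\Lambda_S(t)\le\tfrac12t^2G^2\|\gamma\|_2^2\|\hat h-h^\circ\|^2\le\tfrac14t^2\Delta_FX .
$$

Lemma 2 at $t=1/(4\Delta_F)$ gives $\mathbb E\exp\big(15X/(64\Delta_F)\big)\le2$. Markov's inequality proves (a).

For (b), let $d=F(u)-F(h^\circ)\ge\mu\|u-h^\circ\|^2$. By Hoeffding's inequality, with probability at least $1-e^{-\tau}$,

$$
\hat F(u)-\hat F(h^\circ)\le d+\sqrt{2\Delta_F\tau d}\le2d+\Delta_F\tau .
$$

Add $\hat F(h^\circ)-\min\hat F\le X$ and use (a). ∎

**Proof of Corollary 3.** Apply Lemma 10 to (2), so that $\Delta_F=\Delta$. We have

$$
(F-\hat F)(h^*)=X+(F-\hat F)(h^\circ).
$$

By Hoeffding's inequality, the last term is at most $B(h^\circ)\|\Gamma\|_2\sqrt{\tau/2}$ with probability at least $1-e^{-\tau}$. Also $B(h^\circ)\le B(h^*)+G\sqrt{X/(2\lambda)}$. Thus $(F-\hat F)(h^*)$ exceeds $B(h^*)\|\Gamma\|_2\sqrt{\tau/2}$ by at most $X+\frac12\sqrt{\Delta X\tau}$. This is at most $7\Delta\tau$ on the event of Lemma 10(a). The discrepancy enters as in Theorem 1. ∎

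### A.3 The Exact Stability Error

Replacing $f$ by $f-\bar f$ preserves the sensitivity. In parts (i) and (ii) we may therefore assume $\bar f=0$. Then $f$ is bounded and $\operatorname{stab}(f)=\operatorname{gen}(f)$.

**Proof of Theorem 4(i).** Let $0\le2t\|\Omega\|_{\rm op}<1$. Take independent copies $(Z_i')$ and $(Z_i'')$ of the sample, and set

$$
d_i=f_i(S,Z_i'')-f_i(S,Z_i'),\qquad Y=\sum_id_i^2 .
$$

Given $S$, the $d_i$ are independent and symmetric. By Jensen's inequality,

$$
\mathbb Ee^{\Lambda_S(t)}\le\mathbb Ee^{t\sum_id_i}=\mathbb E\prod_i\cosh(td_i)\le\mathbb Ee^{t^2Y/2}.
$$

Now fix the two copies. As a function of $S$, each $d_i$ has mean zero and bounded differences $2\Omega_{ij}$. So $\mathbb E_SY\le\|\Omega\|_F^2$ by (F1). The inequality $x^2-y^2\le2|x||x-y|$ gives $Y-Y_j\le4\sum_i\Omega_{ij}|d_i|$, and hence

$$
\sum_j(Y-Y_j)^2\le16\|\Omega\|_{\rm op}^2\,Y .
$$

Applying (F3) and then averaging over the copies,

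$$
\log\mathbb Ee^{\Lambda_S(t)}\le\frac{t^2\|\Omega\|_F^2/2}{1-4t^2\|\Omega\|_{\rm op}^2}\le\frac{t^2\|\Omega\|_F^2/2}{1-2t\|\Omega\|_{\rm op}} .
$$

Next, $\operatorname{tr}\Omega^k\le\|\Omega\|_F^2\|\Omega\|_{\rm op}^{k-2}$ for $k\ge2$, so

$$
-\log\det(I-2t\Omega)\le2t\operatorname{tr}\Omega+\frac{2t^2\|\Omega\|_F^2}{1-2t\|\Omega\|_{\rm op}} .
$$

By Cauchy–Schwarz and Lemma 2,

$$
\big(\mathbb Ee^{t\operatorname{gen}(f)/2}\big)^2\le\frac{\mathbb Ee^{\Lambda_S(t)}}{\det(I-2t\Omega)}.
$$

Setting $t=2u$, we obtain

$$
\log\mathbb Ee^{u\operatorname{gen}(f)}\le2u\operatorname{tr}\Omega+\frac{5u^2\|\Omega\|_F^2}{1-4u\|\Omega\|_{\rm op}} .
$$

Now (F2) gives the result, since $\sqrt{20}\le5$. ∎

Applying (i) to $f$ and to $-f$ and integrating the tails gives

$$
\|\operatorname{stab}(f)\|_p\lesssim\operatorname{tr}\Omega+\sqrt p\,\|\Omega\|_F+p\,\|\Omega\|_{\rm op}. \tag{6}
$$

**Proof of Theorem 4(ii).** Replacing $\Omega$ by $\Omega+\Omega^\top$ only doubles the quadratic form. We may also add $\eta>0$ to every entry and let $\eta\to0$ at the end. So assume that $\Omega$ is symmetric with positive entries. Put $Q=\|\sigma^\top\Omega\sigma\|_p$, and note that $\operatorname{tr}\Omega=\mathbb E\,\sigma^\top\Omega\sigma\le Q$.

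We will condition on a set of at most $p$ influential coordinates and apply (6) to the rest.

*Step 1: tilting.* Let $\mathcal K=\{y\in[0,1]^N:\|y\|_2^2\le p\}$. For $y\in\mathcal K$, the density $g=\prod_i(1+y_i\sigma_i)$ satisfies $\mathbb Eg=1$ and $\mathbb Eg^2\le e^p$. Interpolation gives $\|g\|_{p/(p-1)}\le\|g\|_2^{2/p}\le e$. Under this density the signs are independent with means $y_i$. So Hölder's inequality gives, for every vector $m$,

$$
y^\top\Omega y\le\mathbb E[g\,\sigma^\top\Omega\sigma]\le eQ,\qquad \langle m,y\rangle\le e\,\|\langle m,\sigma\rangle\|_p . \tag{7}
$$

*Step 2: the influential coordinates.* Let $x$ maximize $y^\top\Omega y$ over $\mathcal K$. The constraints are convex and strictly feasible, so the Karush–Kuhn–Tucker conditions hold. That is, there is $\nu\ge0$ with $\nu\|x\|_2^2=\nu p$ such that

$$
(\Omega x)_i\le\nu x_i\ \text{ if }x_i<1,\qquad(\Omega x)_i\ge\nu x_i\ \text{ if }x_i>0 .
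$$

The second condition and (7) give $\nu p\le x^\top\Omega x\le eQ$.

Let $U=\{i:x_i=1\}$, let $J$ be its complement, and put $b_i=\sum_{j\in U}\Omega_{ij}$. For $i\in J$ we have $0<(\Omega x)_i\le\nu x_i$. Hence $x_J$ is positive, $\Omega_{JJ}x_J\le\nu x_J$, and $b_J\le\nu x_J$. The Schur test gives $\|\Omega_{JJ}\|_{\rm op}\le\nu$. Since also $\sum_{i\in U}b_i\le x^\top\Omega x$, we obtain

$$
p\|\Omega_{JJ}\|_{\rm op}\le eQ,\qquad\sqrt p\,\|b_J\|_2\le eQ,\qquad\sum_{i\in U}b_i\le eQ. \tag{8}
$$

*Step 3: the Frobenius norm.* We show that

$$
\sqrt p\,\|\Omega_{JJ}\|_F\lesssim Q. \tag{9}
$$

For the diagonal, $p\sum_{i\in J}\Omega_{ii}^2\le p\nu\operatorname{tr}\Omega\le eQ^2$.

For the other entries, averaging over random partitions yields a partition $J=J_1\cup J_2$ with

$$
\sum_{i\in J_1,\,j\in J_2}\Omega_{ij}^2\ge\frac14\sum_{i,j\in J,\ i\ne j}\Omega_{ij}^2 .
$$

For $i\in J_1$, put $\xi_i=\sum_{j\in J_2}\Omega_{ij}\sigma_j$ and $m_i=\mathbb E|\xi_i|$. Put $m_i=0$ otherwise. Then $m_i\le\|\Omega_{JJ}\|_{\rm op}\le\nu$. By Khintchine's inequality, it suffices to show $\sqrt p\|m\|_2\le eQ$.

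Let $W=\sum_{i\in J_1}\sigma_i\xi_i$. The variable $\mathbb E[\sigma^\top\Omega\sigma\mid\sigma_J]$ has $L_p$ norm at most $Q$. Flipping all signs in $J_1$ preserves its law and subtracts $4W$ from it. Therefore $\|W\|_p\le Q/2$. Since $W$ has the law of $\sum_{i\in J_1}\sigma_i|\xi_i|$, Jensen's inequality gives $\|\langle m,\sigma\rangle\|_p\le Q/2$.

If $\|m\|_2\le\sqrt p\,\nu$, then $\sqrt p\|m\|_2\le p\nu\le eQ$. Otherwise $y=\sqrt p\,m/\|m\|_2$ lies in $\mathcal K$, and (7) gives $\sqrt p\|m\|_2\le eQ/2$. This proves (9).

*Step 4: conditioning.* Fix $S_U=(Z_i)_{i\in U}$, and let $\tilde f_i(z)=\mathbb E[f_i(S,z)\mid S_U]$. Since $\bar f=0$, we have $|\tilde f_i|\le b_i$. Split $\operatorname{gen}(f)$ into three parts.

- The terms with $i\in U$ have a total conditional mean of absolute value at most $2\sum_{i\in U}b_i$. Their sum has bounded differences $2b_j$ in the coordinates $j\in J$. By (F1) and (8), its conditional $L_p$ norm is $\lesssim Q$.
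- The sum $\sum_{i\in J}[\mathbb E_{z\sim\mathcal D_i}\tilde f_i(z)-\tilde f_i(Z_i)]$ is centered and has bounded differences $2b_j$. Its conditional $L_p$ norm is also $\lesssim Q$.
- What remains is the stability error of $(f_i)_{i\in J}$, viewed as a family on the coordinates in $J$. It has sensitivity $\Omega_{JJ}$. By (6), (8) and (9), its conditional $L_p$ norm is $\lesssim Q$.

These bounds do not depend on $S_U$, which proves (ii). ∎

**Proof of Theorem 4(iii).** Take $\mathcal Z=\{-1,1\}$, $S=\sigma$, and $f_i(s,z)=-\frac12z\sum_j\Omega_{ij}s_j$. This family has sensitivity $\Omega$, and $\bar f=0$ and $\operatorname{gen}(f)=\frac12\sigma^\top\Omega\sigma$. ∎

**Proof of Corollary 5.** The upper bound is Theorem 4(ii) with $\Omega=G^2\Gamma\Gamma^\top/\lambda$.

For the lower bound, take $\mathcal H=\mathbb R$, $\ell(h,y)=G|h-y|$, and labels $y_i=\sigma_iG/\lambda$. For $|h|\le G/\lambda$, the $i$-th loss is $G^2/\lambda-G\sigma_ih$. Hence $h^*=\frac G{2\lambda}\sum_i\gamma_i\sigma_i$. Each $\bar f_i$ takes the same value on both labels, so the stability error equals $\frac{G^2}{2\lambda}(\sum_i\gamma_i\sigma_i)^2$. ∎

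### A.4 The Performance Gap

**Proof of Theorem 6.** The population objective of (2) is $F=\alpha\mathcal V_{\mathcal T}+(1-\alpha)\mathcal V_{\mathcal S}$. Therefore

$$
\alpha\mathcal E_{\mathcal T}(h^*)+(1-\alpha)\mathcal E_{\mathcal S}(h^*)=\alpha\psi(\alpha)+F(h^*)-\min F .
$$

Now use $\mathcal E_{\mathcal S}\ge0$ and Lemma 10(a). ∎

**Proof of Theorem 7.** Measuring $h$ and $y$ in units of $G/\lambda$, and risks in units of $G^2/\lambda$, we may assume $G=\lambda=1$. Put

$$
a=\tfrac12\sqrt{\tau/N_{\mathcal T}},\quad b=\tfrac14\sqrt{\tau/N},\quad d=\min\{g_{\mathcal T}/a,\ \sqrt{g_{\mathcal S}},\ a/4\},\quad r=b/2+d .
$$

Then $a\le1/2$, $b\le a/2$ and $r\le a/2$.

For $\omega\in\{-1,1\}$, let the target label be $\pm r$ with probabilities $(1\pm\omega a)/2$. Let the source label be $\pm1$ with probabilities $(1\pm\omega b)/2$. Then

$$
\mathcal V_{\mathcal T}(h)=r-\omega ah+h^2\ \text{ on }[-r,r],\qquad\mathcal V_{\mathcal S}(h)=1-\omega bh+h^2\ \text{ on }[-1,1].
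$$

Outside these intervals both functions equal $|h|+h^2$. So $h_{\mathcal T}=\omega r$ and $h_{\mathcal S}=\omega b/2$. It follows that $\nabla_{\mathcal S}=d^2\le g_{\mathcal S}$ and $\nabla_{\mathcal T}\le ad\le g_{\mathcal T}$.

If $\omega h\le0$, convexity gives

$$
\mathcal E_{\mathcal T}(h)\ge\mathcal E_{\mathcal T}(0)=ar-r^2\ge\frac{ar}2=\frac{ab}4+\frac{ad}2\ge\frac{\mathfrak r(g_{\mathcal T},g_{\mathcal S})}{32}.
$$

Since $y\log\frac{1+y}{1-y}\le3y^2$ on $[0,\frac12]$, the divergence between the two laws of the sample is at most $3(N_{\mathcal T}a^2+N_{\mathcal S}b^2)\le\tau$. By (F5), for one value of $\omega$ we have $\Pr[\omega\hat h\le0]\ge e^{-\tau}/4$. ∎

### A.5 Parameter Sharing

**Proof of Corollary 8.** Let $P_k(u)=\arg\min_h\{\mathcal L_{S_k}(h)+\lambda\|h-u\|^2\}$. This proximal map is 1-Lipschitz. By (5), replacing one example of task $k$ changes it pointwise by at most $G/(\lambda n)$.

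At the optimum, $h_k^*=P_k(h_0^*)$, and $h_0^*$ is a zero of

$$
u\mapsto\lambda_0u+\frac\lambda K\sum_k\big(u-P_k(u)\big).
$$

This map is $\lambda_0$-strongly monotone, and the replacement changes it pointwise by at most $G/(Kn)$. So $h_0^*$ moves by at most $G/(\lambda_0Kn)$, and the loss of $h_j^*$ changes by at most $a+b\,\mathbb 1[j=k]$.

For an example $i$ of task $j$, take $f_i(s,z)=\ell(h_j^*(s),z)/(Kn)$. This family has sensitivity

$$
\Omega=\frac1{Kn}\big(a\,\mathbf 1\mathbf 1^\top+b\,I_K\otimes\mathbf 1_n\mathbf 1_n^\top\big).
$$

Here $\operatorname{tr}\Omega=a+b$, $\|\Omega\|_F\le a+b/\sqrt K$ and $\|\Omega\|_{\rm op}\le a+b/K$. Apply Theorem 4(i) to $\operatorname{stab}(f)$ and Hoeffding's inequality to $\operatorname{gen}(\bar f)$. ∎

### A.6 Gap Minimization

**Proof of Theorem 9.** As a function of $w_\alpha$, the weighted gap is concave, nondecreasing, and between $0$ and $w_\alpha\nabla_{\mathcal S}$. So $\psi$ is continuous and nonincreasing in $\alpha$, with $\psi(1)=0$. The same holds for $\hat\psi$. For $\alpha\in[\alpha_0,1]$, the choice of $\alpha_0$ gives

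$$
w_\alpha\kappa/N_{\mathcal S}\le\alpha\varepsilon,\qquad\text{and hence}\qquad\alpha\big(\varepsilon+w_\alpha^2\kappa/N_{\mathcal S}\big)\le2\alpha\varepsilon. \tag{10}
$$

Let $a$ be the smallest $\alpha\in[\alpha_0,1]$ with $\psi(\alpha)\le\alpha\varepsilon$. If $a=\alpha_0$, then $a\varepsilon\le\sqrt2\,\kappa/\sqrt{N_{\mathcal T}N}$. Otherwise $a\varepsilon=\psi(a)$, and (3) gives $a\varepsilon\le\min\{\nabla_{\mathcal T},\sqrt{\varepsilon\nabla_{\mathcal S}},\varepsilon\}$. In both cases,

$$
a\varepsilon\le\sqrt2\,\mathfrak r(\nabla_{\mathcal T},\nabla_{\mathcal S}). \tag{11}
$$

Let $u$ attain the minimum defining $\psi(a)$. Both $a$ and $u$ are deterministic. Put

$$
M(\alpha)=\hat\psi(\alpha)-\hat{\mathcal E}_{\mathcal T}(u)=\min_h\big\{\hat{\mathcal V}_{\mathcal T}(h)-\hat{\mathcal V}_{\mathcal T}(u)+w_\alpha\hat{\mathcal E}_{\mathcal S}(h)\big\}.
$$

Then $\hat\alpha$ minimizes $M(\alpha)+32\alpha\varepsilon$.

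*Step 1: the value at $a$.* Apply Lemma 10(b) to $\hat{\mathcal V}_{\mathcal S}$ and use (10). Except with probability $3e^{-\tau}$, we get $M(a)\le w_a\hat{\mathcal E}_{\mathcal S}(u)\le8a\varepsilon$. Therefore

$$
M(\hat\alpha)+32\hat\alpha\varepsilon\le40a\varepsilon. \tag{12}
$$

*Step 2: $\hat\alpha\le3a$.* The function $\phi(h)=\hat{\mathcal V}_{\mathcal T}(h)-\hat{\mathcal V}_{\mathcal T}(u)-\lambda\|h-u\|^2$ is convex and vanishes at $u$.

Apply Lemma 10(b) to $\hat{\mathcal V}_{\mathcal T}(h)+w_a\lambda\|h-u\|^2$. Here $\mu=\lambda/a$ and $\Delta_F\tau=a\varepsilon$, and the population excess at $u$ is at most $\mathcal E_{\mathcal T}(u)\le a\varepsilon$. Except with probability $3e^{-\tau}$,

$$
\phi(h)+\frac\lambda a\|h-u\|^2\ge-8a\varepsilon\qquad\text{for all }h\in\mathcal H .
$$

Let $\alpha\ge a$. Evaluating this inequality at $u+\frac a{2\alpha}(h-u)$ and using the convexity of $\phi$ gives

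$$
\phi(h)+\frac\lambda{2\alpha}\|h-u\|^2\ge-16\alpha\varepsilon .
$$

Strong convexity gives $\hat{\mathcal E}_{\mathcal S}(h)\ge\frac\lambda2\|h-u\|^2-\hat{\mathcal E}_{\mathcal S}(u)$. Since $1+w_\alpha/2\ge1/(2\alpha)$ and $w_\alpha\le w_a$, we conclude that

$$
M(\alpha)\ge-16\alpha\varepsilon-8a\varepsilon\qquad\text{for all }\alpha\in[a,1].
$$

Together with (12), this forces $\hat\alpha\le3a$.

*Step 3: $\psi(\hat\alpha)\le81a\varepsilon$.* This is immediate if $\psi(\alpha_0)\le81a\varepsilon$. Otherwise fix $c\in(\alpha_0,a)$ with $\psi(c)=81a\varepsilon$, and let $v$ attain the minimum defining $\psi(c)$.

Apply Lemma 10(a) to $\hat{\mathcal V}_{\mathcal T}+w_c\hat{\mathcal V}_{\mathcal S}$, for which $\Delta_F\tau\le2c\varepsilon$ by (10). Use also $\min\hat{\mathcal V}_{\mathcal S}\le\hat{\mathcal V}_{\mathcal S}(h_{\mathcal S})$. Except with probability $2e^{-\tau}$, we get $M(c)\ge Y-10a\varepsilon$, where

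$$
Y=\hat{\mathcal V}_{\mathcal T}(v)-\hat{\mathcal V}_{\mathcal T}(u)+w_c\big[\hat{\mathcal V}_{\mathcal S}(v)-\hat{\mathcal V}_{\mathcal S}(h_{\mathcal S})\big].
$$

This is a sum of independent terms with mean $\psi(c)-\mathcal E_{\mathcal T}(u)\ge80a\varepsilon$. By strong convexity and $w_a\le w_c$,

$$
\frac\lambda a\|v-u\|^2\le\mathcal E_{\mathcal T}(v)+w_a\mathcal E_{\mathcal S}(v)\le\psi(c),\qquad w_c\lambda\|v-h_{\mathcal S}\|^2\le\psi(c).
$$

Hoeffding's inequality and (10) now show that, except with probability $e^{-\tau}$,

$$
\mathbb EY-Y\le\Big(2\varepsilon\lambda\|v-u\|^2+\frac{2w_c^2\kappa}{N_{\mathcal S}}\lambda\|v-h_{\mathcal S}\|^2\Big)^{1/2}\le\sqrt{4a\varepsilon\,\psi(c)}=18a\varepsilon .
$$

Hence $M(c)\ge52a\varepsilon$. As $M$ is nonincreasing, (12) forces $\hat\alpha>c$. So $\psi(\hat\alpha)\le81a\varepsilon$.

*Step 4: the refit.* The second sample is independent of $\hat\alpha$. By Theorem 6 and (10), except with probability $2e^{-\tau}$,

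$$
\mathcal E_{\mathcal T}(\hat h)\le\psi(\hat\alpha)+10\hat\alpha\varepsilon\le111\,a\varepsilon .
$$

The failure probabilities sum to $11e^{-\tau}$. Since $111\sqrt2<160$, (11) completes the proof. ∎
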